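# On enforcing trade-off bounds by monotone transformations in multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strictly increasing transformations of the objectives preserve the efficient points of a multiobjective problem, but change their trade-offs. We ask how many of $n$ nondominated points can be retained if, after a suitable transformation, all Geoffrion trade-offs between the retained points have to be at most $K$. For two objectives and $K\geqq 1$ all points can be retained. For each fixed number $m\geqq 3$ of objectives we prove that the worst-case answer is
$$n^{1-\left(\frac{m(m-2)}{2}+o(1)\right)\frac{\log\log K}{\log K}},$$
where first $n$ and then $K$ tends to infinity. In particular, for large $n$ a bound depending only on $m$ and $\varepsilon$ suffices to retain $n^{1-\varepsilon}$ points, whereas retaining all points may require a bound proportional to $n$.

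**Key words:** Monotone transformation, proper efficiency, trade-off bound, finite nondominated set, Ramsey-type theorem

## 1 Introduction

This paper examines to what extent large trade-offs in a problem
$$(MOP)\qquad \min\ f(x)\quad\text{s.t.}\quad x\in X$$
with $f:X\to\mathbb R^m$ are caused by the scales on which the objectives are measured. We consider finitely many nondominated points of $f(X)$, such as the nondominated set of a combinatorial problem or a finite representation of a continuous one. Nothing else is assumed about $f$ or $X$.

Neussel and Stein [13] show that the $\mathcal C^1$-diffeomorphisms between open boxes which preserve efficiency for all problems act component-wise, up to a permutation, by strictly increasing functions $\varphi_j$. They also prove that a trade-off bound in the sense of Geoffrion [5] remains valid after such a transformation if it is multiplied by the ratio of an upper and a positive lower bound for the derivatives $\varphi_j'$. Earlier conditions for the invariance of proper efficiency appear in [6, 16, 17]. In these results the transformation is given, and one estimates how much harm it can do.

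Transformations have also been chosen deliberately, mainly to convexify the nondominated set [9]. Kannai and Mantel [8] show that this can be impossible for three objectives. We are not aware of work that chooses the transformation in order to make the trade-offs small. This goal is natural, since prescribed trade-off bounds underlie the solution concept in [15], the truncation of algorithmic output in [3], and the choice of the norm parameter in [14].

We therefore ask the following question. *Given $n$ nondominated points and a number $K$, how many of the points can be selected such that, after a monotone transformation, all trade-offs between the selected points are at most $K$?*

A first estimate follows from the theorem of Erdős and Szekeres [4]. It yields a sequence of at least $n^{1/2^{m-1}}$ points along which every objective is monotone, and passing to ranks within this sequence bounds its trade-offs by $m$. We show that the best exponent in fact tends to one for $K\to\infty$. For fixed $m\geqq3$, its distance from one is asymptotically
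$$\frac{m(m-2)}{2}\cdot\frac{\log\log K}{\log K}.$$

The form of our question is modeled on the metric Ramsey problem. Bartal, Linial, Mendel and Naor [1] prove that every $n$-point metric space has $n^{1-\varepsilon}$ points which embed into Hilbert space with a distortion depending only on $\varepsilon$. By [10], distortion $O(1/\varepsilon)$ suffices. These embeddings do not act component-wise and say nothing about trade-offs. Indeed, in our problem the required constant grows faster than exponentially in $1/\varepsilon$.

We borrow two devices from that theory, namely separating scales by discarding points, and iterating a finite example by composition. The schedules in Section 4 are discrete relatives of the scaling paths for monotone operators in small gain theory [2].

The remainder of the paper has the following structure. Section 2 fixes the terminology, and Section 3 shows what can be achieved without removing points. Section 4 constructs large subsets together with their transformations. Section 5 proves that the resulting exponent is asymptotically best possible, and Section 6 lists open questions.

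## 2 Preliminaries

Let $m\geqq2$ and $[m]:=\{1,\dots,m\}$. Inequalities between vectors are meant component-wise, and $y'$ dominates $y$ if $y'\leqq y$ and $y'\neq y$. A *front* is a nonempty finite subset of $\mathbb R^m$ in which no point dominates another. Logarithms without a base are natural.

By a *monotone transformation* we mean a mapping $\Phi(y)=(\varphi_1(y_1),\dots,\varphi_m(y_m))$ with strictly increasing functions $\varphi_j:\mathbb R\to\mathbb R$. On a finite set, each $\varphi_j$ agrees with a $\mathcal C^1$-diffeomorphism of $\mathbb R$. In view of [13, Th. 3.8], our results thus stay the same if one uses the monotone $\mathcal C^1$-transformations of open boxes from [13] instead.

**Definition 2.1** ([5])**.** *A point $y\in Y\subseteq\mathbb R^m$ is properly nondominated for $Y$ with trade-off bound $K$ if, whenever $y'\in Y$ and $y_i'<y_i$, there is some $j$ with $y_j'>y_j$ and $y_i-y_i'\leqq K(y_j'-y_j)$.*

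We call positive differences $y_i-y_i'$ the *gains*, and positive differences $y_j'-y_j$ the *losses*, of the move from $y$ to $y'$.

**Definition 2.2.** *Let $K\geqq1$.*

*(a) A front $S$ is $K$-scalable if, for some monotone transformation $\Phi$, all points of $\Phi(S)$ are properly nondominated for $\Phi(S)$ with trade-off bound $K$. Equivalently,*
$$\max_{i\in[m]}\big(\varphi_i(y_i)-\varphi_i(y_i')\big)\leqq K\max_{j\in[m]}\big(\varphi_j(y_j')-\varphi_j(y_j)\big)\quad\text{for all }y,y'\in S.\tag{2.1}$$

*(b) We denote by $\sigma_m(n,K)$ the largest integer such that every front of $n$ points in $\mathbb R^m$ has a $K$-scalable subset of that size.*

Nonempty subsets of $K$-scalable sets are $K$-scalable, and $\sigma_m(n,K)$ is nondecreasing in $n$ and in $K$. We abbreviate
$$c_m:=\frac{m(m-2)}2,\qquad \lambda(K):=\frac{\log\log K}{\log K}.$$

## 3 Transformations of the whole front

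The rank transformation maps the $k$-th smallest value of each objective to $k$. If all points have to be kept, it is optimal in the worst case up to a constant factor.

**Proposition 3.1.**

*(a) Every front of $n\geqq2$ points is $(n-1)$-scalable. For $m=2$ it is $1$-scalable.*

*(b) For $m\geqq3$ and $k\in\mathbb N$ there is a front of $6k$ points which is not $K$-scalable for any $K<k$.*

*Proof.* After the rank transformation all gains and losses lie in $[1,n-1]$. For $m=2$ the transformed points lie on the line $z_1+z_2=n+1$. This shows (a).

In (b) we may assume $m=3$, since constant objectives can be appended. Take the points $(2t-1,2k,-t)$ and $(2t,0,-t)$, $t\in[k]$, together with their cyclic coordinate shifts. Points from different shifts have their negative entries in different positions, so this set is a front.

Suppose that (2.1) holds, and put $\Lambda_j:=\varphi_j(2k)-\varphi_j(0)$. The $t$-th pair yields $\Lambda_2\leqq K(\varphi_1(2t)-\varphi_1(2t-1))$, and summation gives $k\Lambda_2\leqq K\Lambda_1$. Multiplying the three cyclic versions of this inequality results in $k\leqq K$. □

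One might hope to keep the whole front and require the bound $K$ only at $n^{1-\varepsilon}$ of its points. The next result rules this out for $m\geqq4$. It explains why Definition 2.2 compares the selected points only with each other.

**Proposition 3.2.** *For $m\geqq4$ and $k\in\mathbb N$ there is a front $N$ of $n=k^2+4k$ points such that, for every monotone transformation $\Phi$ and every $K\geqq1$, at most $17K^2\sqrt n$ points are properly nondominated for $\Phi(N)$ with trade-off bound $K$.*

*Proof.* We may assume $m=4$. Let $\pi(t):=(t,t,-t,-t)$. For each $c\in[k]$ take a group of $k$ points $\pi(t)$ with $t\in(c,c+\frac12)$. Add the four auxiliary points which arise from $\pi(c+\frac12)$ by lowering one entry to $-k-1$. Two points which are lowered in different positions are incomparable. Any other two points have different parameters $t$, and are incomparable in the positions where neither is lowered. Thus we obtain a front.

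For $t\leqq t'$ let $U(t,t')$ and $V(t,t')$ be the sums of $|\varphi_j(\pi_j(t'))-\varphi_j(\pi_j(t))|$ over $j\in\{1,2\}$ and $j\in\{3,4\}$, respectively, and put $E:=U+V$. Let $t_1<\dots<t_g$ be parameters from different groups whose transformed points have trade-off bound $K$. Between any two of them we have $U\leqq2KV$ and $V\leqq2KU$. For $a<g$, the moves from $\pi(t_a)$ to its four auxiliary points give
$$U(t_1,t_a)+V(t_a,t_g)\leqq4KE(t_a,t_{a+1}).$$
Hence $E(t_1,t_g)\leqq12K^2E(t_a,t_{a+1})$, and summation over $a$ yields $g-1\leqq12K^2$. At most $(12K^2+1)k+4k$ points therefore have the bound $K$. □

## 4 Large subsets with bounded trade-offs

In this section we fix integers $q\geqq5$ and $b\geqq2$, the constant $A:=4^m+1$, and a front $N$ of $n$ points. Replacing each coordinate by twice its rank does not affect scalability, so we assume $N\subseteq\{2,4,\dots,2n\}^m$. With $\ell:=\lceil\log_b(2n)\rceil$, all gains and losses then lie in $(1,b^\ell]$.

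The idea is to resolve the objectives at finer and finer scales, in such an order that visible gains are accompanied by visible losses. This costs only a constant fraction of the points per step. If an objective is not refined for a long time, its scale has to be located more precisely, and this will cause the factor $\log\log K$.

### 4.1 Schedules

We call $s>0$ a *separating scale* for objective $j$ on $S\subseteq N$ if all $y,y'\in S$ satisfy
$$y_j'-y_j\leqq As\ \Rightarrow\ y_j'-y_j\leqq s.\tag{4.1}$$
This property passes to subsets, and it makes $|y_j-y_j'|\leqq s$ an equivalence relation on $S$.

**Lemma 4.1.** *For $S\subseteq N$, $j\in[m]$ and $s>0$ there is a subset of at least $|S|/(A+1)$ points on which $s$ is a separating scale for objective $j$.*

*Proof.* Choose a most frequent residue of $\lfloor y_j/s\rfloor$ modulo $A+1$. The $j$-th coordinates of two points with this residue differ by less than $s$ or by more than $As$. □

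The proof of the next lemma uses the classical coloring by longest chains (cf. [11]).

**Lemma 4.2.** *Let $r$ be a vector of separating scales on $S\subseteq N$, and let $\emptyset\neq U\subseteq[m]$ with $r_j=1$ for all $j\notin U$. Then there are $i\in U$ and $S'\subseteq S$ with $|S'|\geqq|S|/m$ such that all $y,y'\in S'$ with $y'\leqq y+r$ satisfy $y_i-y_i'\leqq r_i$.*

*Proof.* Write $U=\{i_1,\dots,i_k\}$. We say that a move from $y\in S$ to $y'\in S$ has type $i$ if $y'\leqq y+r$ and $y_i-y_i'>r_i$. By (4.1) its gain in objective $i$ then exceeds $Ar_i$. It has no loss in objectives outside $U$, since all coordinates are even.

A chain of consecutive moves of types $i_1,\dots,i_k$ would lower every objective in $U$, because $A>k-1$, and it would raise no other objective. As $S$ is a front, no such chain exists.

Let $\chi(y)\in\{0,\dots,k-1\}$ be the largest $h$ such that some chain of types $i_1,\dots,i_h$ ends in $y$. The class $\{\chi=h\}$ contains no move of type $i_{h+1}$, so a largest class has the asserted property. □

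**Definition 4.3.** *A schedule for $S\subseteq N$ with horizon $T\in\mathbb N$ assigns to each objective $j$ a finite set of marks in $[0,T]$, including $0$ and $T$, and a nonincreasing function $r_j$ on $[0,T]$ with $r_j(0)=b^\ell$ and $r_j(T)=1$. The intervals $(t,t']$ between consecutive marks of $j$ are called its periods. We require the following conditions.*

*(S1) All values of $r_j$ are separating scales for objective $j$ on $S$. On each period $(t,t']$ of $j$ the function $r_j$ is constant, and $r_j(t)\leqq b\,r_j(t')$.*

*(S2) If $t$ is a mark of $i$, then all $y,y'\in S$ with $y'\leqq y+r(t)$ satisfy $y_i-y_i'\leqq r_i(t)$.*

For $t\in(0,T]$ let $t_i$ be the last mark of $i$ strictly before $t$. Since $r(t)\leqq r(t_i)$, all $y,y'\in S$ satisfy
$$y'\leqq y+r(t)\ \Rightarrow\ y_i-y_i'\leqq r_i(t_i)\leqq b\,r_i(t)\quad\text{for all }i\in[m].\tag{4.2}$$

**Lemma 4.4.** *Some set $S_0\subseteq N$ with $|S_0|\geqq n\,(m(A+1))^{-m\ell}$ has a schedule with the following properties.*

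*(a) Each objective has exactly $\ell$ marks in $(0,T)$. None of them is an integer, and at most $q$ of them lie between two consecutive integers.*

*(b) The horizon satisfies $(q-2)(T-1)\leqq m\ell-\log_b|S_0|$.*

*Proof.* By $m\ell$ applications of Lemma 4.1 we make $1,b,\dots,b^{\ell-1}$ separating scales for all objectives. The scale $b^\ell$ is separating anyway.

Start with $U=[m]$ and $r=(b^{\ell-1},\dots,b^{\ell-1})$, and repeat the following step. Apply Lemma 4.2, pass to the subset it provides, and attribute the step to the objective $i$ it provides. If $r_i>1$, divide $r_i$ by $b$, and otherwise delete $i$ from $U$. The set $U$ becomes empty after $m\ell$ steps, $\ell$ for each objective. The remaining set $S_0$ has the asserted size.

Group the steps into consecutive rounds, closing a round as soon as it contains $q$ steps of one objective. The last round may be incomplete. Let $T$ be the number of rounds, and give the steps of round $\tau$ increasing times in $(\tau-1,\tau)$.

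The marks of $j$ are $0$, $T$ and the times of its steps. Put $r_j:=b^{\ell-k}$ on its $k$-th period for $k\in[\ell]$, and $r_j:=1$ on the last one. If $t$ is the time of a step, then $r(t)$ is the vector used in that step, so that (S2) holds at $t$. Condition (S2) is trivial at $0$, and it holds at $T$ because $S_0$ is a front. We have thus obtained a schedule with property (a).

For (b), call the classes of the relation $|y_j-y_j'|\leqq r_j(\tau)$ on $S_0$ the $j$-clusters at time $\tau$. A cell is a nonempty intersection of one cluster for each objective. There is one cell at time $0$, and there are $|S_0|$ cells at time $T$.

For $\tau\in[T]$ the ratio $\rho_j:=r_j(\tau-1)/r_j(\tau)$ is an integer. A cell at time $\tau-1$ meets at most $\rho_j$ of the $j$-clusters at time $\tau$, since these are more than $r_j(\tau)$ apart. It therefore splits into at most $\prod_j\rho_j$ cells.

For $\tau<T$ this estimate can be improved. Some objective $i$ has $q$ steps in round $\tau$, so that $\rho_i\geqq b^{q-1}$. Let $y,y'$ share their $j$-clusters at time $\tau$ for all $j\neq i$, and let $y_i'\leqq y_i$. Then $y'\leqq y+r(\tau)$, and (4.2) gives $y_i-y_i'\leqq b\,r_i(\tau)$. Once the other clusters are fixed, at most $b$ choices thus remain for the $i$-cluster. Hence a cell splits into at most $b^{2-q}\prod_j\rho_j$ cells.

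Multiplication over all rounds yields $|S_0|\leqq b^{m\ell-(q-2)(T-1)}$. □

### 4.2 Insertion of marks

The following lemma inserts a mark at a prescribed time, at the price of a factor of order $\log b$ for each objective concerned. Its proof selects a move which maximizes a product of gains, as in Nash's bargaining solution [12].

**Lemma 4.5.** *Let $S$ have a schedule, let $t^*\in(0,T)$ not be a mark of any objective, and let $\emptyset\ne F\subseteq[m]$. Then some set $S'\subseteq S$ with*
$$|S'|\geqq|S|\,\big((A+1)\log_2b\big)^{-|F|}$$
*has a schedule whose marks are the old ones and, for each $j\in F$, the new mark $t^*$. Each function $r_j$ keeps its values at the old marks of $j$.*

*Proof.* Put $s:=r(t^*)$, and let $t_j$ be the last mark of $j$ before $t^*$. For $y,z\in S$ define
$$B(y):=\{z\in S\mid z\leqq y+s\},\qquad g_j(y,z):=\max\{y_j-z_j,\,s_j\}.$$
Choose $z(y)\in B(y)$ which maximizes $\prod_{j\in F}g_j(y,\cdot)$ over $B(y)$. By (4.2) we have $g_j(y,z(y))\leqq r_j(t_j)\leqq bs_j$.

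For $j\in F$ let $\varrho_j(y)$ be the smallest of the numbers $s_j,2s_j,4s_j,\dots$ with $g_j(y,z(y))\leqq4\varrho_j(y)$. Then
$$\varrho_j(y)=s_j\quad\text{or}\quad y_j-z_j(y)>2\varrho_j(y).\tag{4.3}$$
In particular, $\varrho_j(y)$ lies in $[s_j,r_j(t_j)]$ and takes at most $\log_2b$ values.

We pass to a largest subset on which all $\varrho_j(y)=:\varrho_j$, $j\in F$, are constant. Then we make each $\varrho_j$ a separating scale for objective $j$ by Lemma 4.1. The resulting set $S'$ has the asserted size. For $j\notin F$ put $\varrho_j:=s_j$.

Let $r_j'$ equal $\varrho_j$ on $(t_j,t^*]$ and $r_j$ elsewhere. These functions are nonincreasing and satisfy (S1) for the new marks.

To verify (S2), let $y,y'\in S'$ and $z:=z(y')$. The point $z$ need not lie in $S'$, but it lies in $S$, where the old schedule is available. From $z\leqq y'+s$ we get
$$y_i-y_i'\leqq y_i-z_i+s_i,\quad i\in[m].\tag{4.4}$$
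Moreover, each $j\in[m]$ satisfies
$$y_j'\leqq y_j+\varrho_j\ \Rightarrow\ z_j\leqq y_j+s_j\ \text{ and }\ g_j(y,z)\geqq\varrho_j.\tag{4.5}$$
Indeed, for $\varrho_j=s_j$ this follows from $z_j\leqq y_j+2s_j$ and (4.1). Otherwise (4.3), applied to $y'$, gives $y_j-z_j>\varrho_j$.

*Case 1: The new mark $t^*$ of some $i\in F$.* Let $y'\leqq y+r'(t^*)=y+\varrho$. By (4.5) we have $z\in B(y)$, and the choice of $z(y)$ implies
$$g_i(y,z)\prod_{j\in F\setminus\{i\}}\varrho_j\ \leqq\ \prod_{j\in F}g_j(y,z(y))\ \leqq\ 4^m\prod_{j\in F}\varrho_j.$$
Thus $y_i-z_i\leqq4^m\varrho_i$, and (4.4) yields $y_i-y_i'\leqq A\varrho_i$. Since $\varrho_i$ is separating on $S'$, we conclude $y_i-y_i'\leqq\varrho_i$.

*Case 2: An old mark $t<t^*$ of some $i\in[m]$.* Here $r_i'(t)=r_i(t)$ and $s\leqq r(t)$. Let $y'\leqq y+r'(t)$. We claim that $z\leqq y+r(t)$. For $j$ with $r_j'(t)=r_j(t)$ this follows from $z_j\leqq y_j+2r_j(t)$ and (4.1). All other $j$ have $r_j'(t)=\varrho_j$, so that (4.5) applies.

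The old condition (S2) now gives $y_i-z_i\leqq r_i(t)$. By (4.4) and (4.1) we obtain $y_i-y_i'\leqq r_i(t)$.

At marks $t>t^*$ nothing has to be shown, since $r'(t)=r(t)$. □

**Lemma 4.6.** *Let $S_0$ and $T$ be as in Lemma 4.4, and put*
$$Z:=\Big(1+\frac1q\Big)\frac{m}{2q^2}\Big(T-\frac\ell q\Big).$$
*There are a residue class of integers modulo $2q^2$, whose elements we call breakpoints, and a set $S\subseteq S_0$ with $|S|\geqq|S_0|((A+1)\log_2b)^{-Z}$, which has a schedule with the following properties.*

*(a) No period of length greater than $q+1$ has a breakpoint in its interior.*

*(b) For $j\in[m]$ and $0\leqq\theta\leqq\theta'\leqq T$ one has $r_j(\theta)\leqq b^{q(\theta'-\theta+2)+2}\,r_j(\theta')$.*

*Proof.* Call a period of the schedule from Lemma 4.4 long if its length exceeds $q+1$. If a long period of $j$ has $k$ integers in its interior, then $k\geqq q+1$. The period therefore contains $k-1\geqq kq/(q+1)$ rounds without a step of $j$. The total number of such rounds is at most $T-\ell/q$.

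Hence there are at most $(1+1/q)\,m\,(T-\ell/q)$ pairs $(\tau,j)$ in which $\tau$ is an integer in the interior of a long period of $j$. Some residue class modulo $2q^2$ accounts for at most $Z$ of them. We insert the corresponding marks by Lemma 4.5, one breakpoint after the other. This proves (a) and the bound on $|S|$.

In the original schedule, $[\theta,\theta')$ contains at most $q(\theta'-\theta+2)+1$ marks of $j$, and after each mark $r_j$ drops by a factor of at most $b$. The final function is nonincreasing and agrees with the original one at the original marks of $j$. It therefore lies between the original function and $b$ times that function, which shows (b). □

### 4.3 Construction of the transformation

**Lemma 4.7.** *The set $S$ from Lemma 4.6 is $b^{q^3+3q^2}$-scalable.*

*Proof.* For each period $P=(t,t']$ we choose a time $\theta(P)\in[t,t']$. If $t'-t\leqq q+1$, the choice is arbitrary. Otherwise $P$ lies between two consecutive breakpoints, and we take the point of $[t,t']$ closest to their midpoint. Put $w(P):=b^{-q\theta(P)}$.

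We say that a difference $d>0$ of $j$-th coordinates *belongs to* the unique period $(t,t']$ of $j$ with $r_j(t')<d\leqq r_j(t)$. Sort the distinct $j$-th coordinates of $S$. Let $\varphi_j$ increase by $w(P)$ between two neighboring values whose difference belongs to $P$, and extend it to a strictly increasing function on $\mathbb R$.

We first show that, if $y,y'\in S$ and $d=y_j'-y_j>0$ belongs to $P=(t,t']$, then
$$w(P)\leqq\varphi_j(y_j')-\varphi_j(y_j)\leqq b^{2q+4}w(P).\tag{4.6}$$
The number $d$ is a sum of differences $e$ of neighboring values. By transitivity, they cannot all be at most $r_j(t')$. So one of them belongs to $P$, which proves the first inequality.

Each $e$ belongs to a period $P'$ which equals $P$ or is later. With $\theta:=\theta(P)\leqq\theta':=\theta(P')$, condition (S1) gives $d\leqq b\,r_j(\theta)$ and $e\geqq r_j(\theta')/b$. Lemma 4.6(b) yields
$$\frac de\leqq b^{q(\theta'-\theta)+2q+4}=b^{2q+4}\frac{w(P)}{w(P')}.$$
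Summing the inequalities $w(P')\leqq b^{2q+4}w(P)\,e/d$ completes the proof of (4.6).

Now let $y,y'\in S$, and let a gain $y_i-y_i'$ belong to the period $P=(t,t']$ of $i$. By (S2) at the mark $t'$, some $j$ satisfies $y_j'-y_j>r_j(t')$. This loss belongs to a period $Q=(u,u']$ of $j$ with $u<t'$. We claim that
$$\theta(Q)-\theta(P)\leqq q^2+2(q+1).\tag{4.7}$$

For $u'\leqq t$ this is clear. Otherwise the interiors of $P$ and $Q$ share a point $v$ which is not a breakpoint. Let $c$ be the midpoint of the two breakpoints around $v$, so that $|v-c|\leqq q^2$. For each of the two periods, the chosen time either has distance at most $q+1$ from $v$, or it lies between $v$ and $c$. This proves (4.7).

By (4.6), (4.7) and $q\geqq5$ we arrive at
$$\frac{\varphi_i(y_i)-\varphi_i(y_i')}{\varphi_j(y_j')-\varphi_j(y_j)}\leqq b^{2q+4}\,b^{q(q^2+2q+2)}\leqq b^{q^3+3q^2}.\qquad\square$$

**Theorem 4.8.** *Let $m\geqq3$ and $\eta>0$. For every sufficiently large $K$ there is some $n_K$ such that all $n\geqq n_K$ satisfy*
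$$\sigma_m(n,K)\geqq n^{1-(c_m+\eta)\lambda(K)}.$$

*Proof.* Fix $q\geqq5$, and put $b:=\lfloor K^{1/(q^3+3q^2)}\rfloor$ and $a:=m\log(m(A+1))$. For large $K$ we have $b\geqq2$. Lemmas 4.4, 4.6 and 4.7 provide a $K$-scalable subset $S$ of any front of $n$ points with
$$\log(n/|S|)\leqq a\ell+Z\log\big((A+1)\log_2b\big).$$

Since $\log_bn\geqq\ell-2$, Lemma 4.4 gives $(q-2)(T-1)\leqq(m-1+a/\log b)\,\ell+2$. Hence $Z\leqq z\ell+O(1)$ holds uniformly over all fronts, where
$$z:=\Big(1+\frac1q\Big)\frac m{2q^2}\Big(\frac{m-1+a/\log b}{q-2}-\frac1q\Big).$$
From $\ell/\log n\to1/\log b$ we obtain
$$\limsup_{n\to\infty}\frac{\log(n/\sigma_m(n,K))}{\log n}\leqq\frac{a+z\log((A+1)\log_2b)}{\log b}.$$
For $K\to\infty$ the right-hand side, divided by $\lambda(K)$, tends to
$$\frac m2\Big(1+\frac1q\Big)(q+3)\Big(\frac{m-1}{q-2}-\frac1q\Big).$$
This number is smaller than $c_m+\eta$ if $q$ is chosen sufficiently large. □

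## 5 Sharpness of the exponent

We now construct fronts on which the losses of Section 4 cannot be avoided. The construction has $m$ stages. In stage $s$, objective $s$ is contracted by a factor of roughly $K^2$. A transformation has to imitate this contraction in each of the other $m-1$ objectives, and we hide the scales at which it has to do so.

### 5.1 A random family of cubes

Let $m\geqq3$ be fixed and let $K$ be large. We put
$$D:=\Big\lfloor\frac{\log K}{(\log\log K)^2}\Big\rfloor,\qquad L:=D^{m^2},\qquad M:=\lceil K^2L\rceil,\qquad R:=2L^m,$$
$$G:=L^mMR^{D(m-1)},\qquad k:=\big\lceil(GL^3)^{1/(m-2)}\big\rceil.$$
Since $D\log R=o(\log K)$, we have $G=K^{2+o(1)}$.

The cubes will be indexed by pairs $(p,u)$. The vector $p$ has arbitrary entries $p_1,\dots,p_{m-1}\in\{0,\dots,k-1\}$ and the last entry $p_m:=(m-1)(k-1)-\sum_{j<m}p_j$. The array $u$ consists of digits $u_{s,j}\in\{0,\dots,L-1\}$ with $s,j\in[m]$. The number of indices is thus
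$$n_0:=k^{m-1}L^{m^2}=K^{2(m-1)/(m-2)+o(1)}.\tag{5.1}$$

We order the positions $(s,j)$ by increasing $s$. Within stage $s$ we fix any order in which $(s,s)$ comes last. For $i\in[m]$ let $e_{s,i}(u)\in\{0,\dots,L^m-1\}$ be the number whose base-$L$ digits correspond to the positions $(s,j)$ of stage $s$, most significant digit first. The digit is $u_{s,j}$ for $j=i$, and $L-1-u_{s,j}$ for $j\neq i$.

For objective $i$, the index $(p,u)$ receives a word. It consists of the letter $p_i\in\{0,\dots,mk-1\}$, followed by one block for each stage $s=1,\dots,m$.

- For $s=i$ the block is $(\lfloor e_{s,s}(u)/L\rfloor,\ o_s,\ u_{s,s})$, where $o_s$ is uniformly distributed on $\{0,\dots,M-1\}$. Its three alphabets have the sizes $L^{m-1}$, $M$ and $L$.
- For $s\neq i$ the block has $D$ letters from $\{0,\dots,R-1\}$. At a uniformly distributed place $a_{s,i}\in[D]$ it has the letter $e_{s,i}(u)+\xi_{s,i}$, where $\xi_{s,i}$ is uniformly distributed on $\{0,\dots,L^m-1\}$. The other letters are uniformly distributed.

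All random choices are independent. They are made anew for each $p$, but they are shared by all $u$ with the same $p$.

The alphabets permit $mkG$ words for each objective. We number them lexicographically and associate the interval $(\nu,\nu+1)$ with the $\nu$-th word. In this way $(p,u)$ determines an open unit cube $C(p,u)\subseteq\mathbb R^m$. The cubes have the following order property.

(O) *If $u$ and $u'$ first differ at position $(s,j)$, with $u_{s,j}<u'_{s,j}$, then $C(p,u')$ lies above $C(p,u)$ in objective $j$ and below it in all other objectives.*

Since all vectors $p$ have the same sum of entries, points from cubes with different $p$ are incomparable as well. Hence points from different cubes never dominate each other.

**Lemma 5.1.** *For sufficiently large $K$ the random choices can be fixed such that every $K$-scalable subset of the union of the cubes meets at most $\delta n_0$ cubes, where*
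$$\delta:=\frac{2m^2+m+1}{L}+\Big(\frac2D\Big)^{m(m-1)}=(\log K)^{-m(m-1)+o(1)}.\tag{5.2}$$

*Proof.* Let $\Phi$ be a monotone transformation. The words for objective $i$ with a given nonempty prefix $w$ correspond to consecutive unit intervals. If these extend from $\alpha$ to $\beta$, put $\mu_i(w):=\varphi_i(\beta)-\varphi_i(\alpha)>0$. Then $\mu_i(w)$ is the sum of the values of $\mu_i$ on the one-letter extensions of $w$.

For an index $(p,u)$ and a stage $s$, let $v_s$ be the prefix of its word for objective $s$ which ends just before $o_s$. For $i\neq s$ let $w_{s,i}$ be the prefix of its word for objective $i$ which ends just before place $a_{s,i}$ of block $s$. Let $v_s^+$ and $w_{s,i}^+$ be the prefixes which are one letter longer. We call $(p,u)$ *tuned* to $\Phi$ if
$$\mu_s(v_s)\leqq K\mu_i(w_{s,i})\quad\text{and}\quad\mu_i(w_{s,i}^+)\leqq K\mu_s(v_s^+)\qquad\text{for all }s\neq i.\tag{5.3}$$

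*Step 1: A fixed index is rarely tuned to a fixed $\Phi$.* Given $v_s$, at most $K^2$ values of $o_s$ satisfy $K^2\mu_s(v_s^+)\geqq\mu_s(v_s)$. The probability that this inequality holds for some $s$ is therefore at most $m/L$. If it fails for all $s$, then (5.3) implies
$$\mu_i(w_{s,i}^+)<\mu_s(v_s)/K\leqq\mu_i(w_{s,i})\qquad\text{for all }s\neq i.\tag{5.4}$$

The $m$ words of $(p,u)$ determine the prefixes $v_s$, and $\mu_i$ decreases along the prefixes of a word. For each tuple of words, (5.4) thus holds for at most one array of places $(a_{s,i})$.

At most $M^mR^{Dm(m-1)}$ tuples of words can occur for $(p,u)$. Each combination of a tuple and an array of places has probability at most $M^{-m}\big(2/(DR^D)\big)^{m(m-1)}$. Hence (5.4) has probability at most $(2/D)^{m(m-1)}$, and $(p,u)$ is tuned with probability at most
$$\delta_0:=m/L+(2/D)^{m(m-1)}.$$

*Step 2: One realization serves all $\Phi$.* By Hoeffding's inequality [7], the mean of $h$ independent random variables with values in $[0,1]$ exceeds its expectation by more than $x>0$ with probability at most $\exp(-2hx^2)$. We apply it to the fractions of tuned arrays $u$ for the $k^{m-1}$ vectors $p$. For fixed $\Phi$, more than $(\delta_0+1/L)n_0$ indices are then tuned with probability at most
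$$\exp(-2k^{m-1}/L^2)\leqq\exp(-2kGL).$$

Condition (5.3) depends on $\Phi$ only through the weak ordering of the numbers $\mu_i(w)$ and $K\mu_i(w)$, where $i\in[m]$ and $w$ runs through all nonempty prefixes. There are at most $V:=4m^2kG$ such numbers, and hence at most $V^V$ weak orderings. Because of $\log V=O(\log K)$ and $L/\log K\to\infty$, we have $V^V\exp(-2kGL)<1$ for large $K$.

We may therefore fix a realization in which, for every $\Phi$, at most $(\delta_0+1/L)n_0$ indices are tuned.

*Step 3: A scalable set meets few cubes which are not tuned.* Let a subset $S$ of the union of the cubes satisfy (2.1) with $\Phi$. Call $(p,u)$ occupied if $S$ meets $C(p,u)$. Call an occupied index *inner* if for each position $(s,j)$ there are occupied indices $(p,u^-)$ and $(p,u^+)$ which agree with $u$ before $(s,j)$ and satisfy $u^-_{s,j}<u_{s,j}<u^+_{s,j}$.

For given $p$, $(s,j)$ and earlier digits, only the smallest and the largest occupied value of $u_{s,j}$ violate this condition. So at most $2m^2n_0/L$ occupied indices are not inner. It remains to show that inner indices are tuned.

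For an inner index and a position $(s,j)$, choose $y^\pm\in S\cap C(p,u^\pm)$. By (O), the move from $y^-$ to $y^+$ has its only loss in objective $j$. Thus (2.1) gives
$$\varphi_h(y_h^-)-\varphi_h(y_h^+)\leqq K\big(\varphi_j(y_j^+)-\varphi_j(y_j^-)\big),\quad h\neq j.\tag{5.5}$$

Let $i\neq s$, and first use the position $(s,i)$. The words of $u^-,u,u^+$ for objective $i$ share the prefix $w_{s,i}$, so the right-hand side of (5.5) is at most $K\mu_i(w_{s,i})$. Their words for objective $s$ first differ in the last letter of $v_s$, where the letter of $u$ lies strictly between the other two. For $h=s$ the left-hand side is therefore at least $\mu_s(v_s)$. This is the first inequality in (5.3).

Next use the position $(s,s)$. The three words for objective $s$ now share the prefix $v_s^+$, so the right-hand side of (5.5) is at most $K\mu_s(v_s^+)$. The words for objective $i$ first differ in the last letter of $w_{s,i}^+$, again with the letter of $u$ strictly in the middle. For $h=i$ the left-hand side is at least $\mu_i(w_{s,i}^+)$, which is the second inequality in (5.3).

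Altogether at most $(\delta_0+1/L+2m^2/L)\,n_0=\delta n_0$ indices are occupied. □

### 5.2 The asymptotic exponent

**Theorem 5.2.** *Let $m\geqq3$ and $\eta>0$. For every sufficiently large $K$ there is some $n_K$ such that all $n\geqq n_K$ satisfy*
$$n^{1-(c_m+\eta)\lambda(K)}\ \leqq\ \sigma_m(n,K)\ \leqq\ n^{1-(c_m-\eta)\lambda(K)}.$$

*Proof.* The first inequality is Theorem 4.8. For the second one we adapt the composition argument from [1, Prop. 2.4]. Let $N_0$ be a single point, and obtain $N_h$ by placing a shrunken translate of $N_{h-1}$ into each cube from Lemma 5.1. Then $N_h$ is a front of $n_0^h$ points.

A $K$-scalable subset of $N_h$ meets at most $\delta n_0$ cubes. Its part in each of them corresponds to a $K$-scalable subset of $N_{h-1}$. By induction it has at most $(\delta n_0)^h=n_0^{\gamma h}$ points, where (5.1) and (5.2) give
$$1-\gamma=\frac{\log(1/\delta)}{\log n_0}=\Big(m(m-1)\,\frac{m-2}{2(m-1)}+o(1)\Big)\lambda(K)=(c_m+o(1))\,\lambda(K).$$

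For large $K$ we have $\gamma\in(0,1)$ and $\gamma<1-(c_m-\eta)\lambda(K)$. Given $n\geqq2$, choose $h$ with $n_0^{h-1}<n\leqq n_0^h$. The monotonicity of $\sigma_m$ yields $\sigma_m(n,K)\leqq n_0\,n^\gamma$. Since $n_0$ does not depend on $n$, the assertion follows. □

Solving for $K$ gives the price of retaining $n^{1-\varepsilon}$ points.

**Corollary 5.3.** *For $m\geqq3$ and $\varepsilon\in(0,1)$ let $K_m(\varepsilon)$ be the infimum of all $K\geqq1$ with $\sigma_m(n,K)\geqq n^{1-\varepsilon}$ for all sufficiently large $n$. Then $K_m(\varepsilon)$ is finite, and for $\varepsilon\to0$ it satisfies*
$$K_m(\varepsilon)=(1/\varepsilon)^{\left(\frac{m(m-2)}2+o(1)\right)/\varepsilon}.$$

*Proof.* Finiteness follows from Theorem 4.8 and $\lambda(K)\to0$. For fixed $c>0$ and $K=(1/\varepsilon)^{c/\varepsilon}$ one has $\lambda(K)=(1+o(1))\,\varepsilon/c$. By Theorem 5.2, for small $\varepsilon$ this $K$ has the required property if $c>c_m$, and it fails to have it if $c<c_m$. The monotonicity of $\sigma_m$ in $K$ completes the proof. □

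## 6 Conclusions

For finite fronts with two objectives, large trade-offs are entirely a matter of scale. From three objectives on, they can be forced by the mere order of the objective values. Nevertheless, removing points and changing the scales makes the trade-offs bounded on $n^{1-\varepsilon}$ points of any sufficiently large front, and Corollary 5.3 determines the logarithm of the necessary bound asymptotically.

Theorem 5.2 concerns large $K$. It does not determine the exponent for a given moderate bound, and the constants in our construction are not designed for numerical use.

We also leave open how many points can be given the bound $K$ if the other points remain available for comparison. For $m\geqq4$ and fixed $K$, Proposition 3.2 limits the worst-case answer to $O(\sqrt n)$, but we have no matching lower bound.

## References

[1] Y. Bartal, N. Linial, M. Mendel, and A. Naor. "On metric Ramsey-type phenomena." In: *Annals of Mathematics* 162 (2005), pp. 643–709.

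[2] S.N. Dashkovskiy, B.S. Rüffer, and F.R. Wirth. "Small gain theorems for large scale systems and construction of ISS Lyapunov functions." In: *SIAM Journal on Control and Optimization* 48 (2010), pp. 4089–4118.

[3] G. Eichfelder and O. Stein. "Limit sets in global multiobjective optimization." In: *Optimization* 73 (2024), pp. 1–27.

[4] P. Erdős and G. Szekeres. "A combinatorial problem in geometry." In: *Compositio Mathematica* 2 (1935), pp. 463–470.

[5] A.M. Geoffrion. "Proper efficiency and the theory of vector maximization." In: *Journal of Mathematical Analysis and Applications* 22 (1968), pp. 618–630.

[6] M. Hirschberger. "Connectedness of efficient points in convex and convex transformable vector optimization." In: *Optimization* 54 (2005), pp. 283–304.

[7] W. Hoeffding. "Probability inequalities for sums of bounded random variables." In: *Journal of the American Statistical Association* 58 (1963), pp. 13–30.

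[8] Y. Kannai and R. Mantel. "Non-convexifiable Pareto sets." In: *Econometrica* 46 (1978), pp. 571–575.

[9] D. Li. "Convexification of a noninferior frontier." In: *Journal of Optimization Theory and Applications* 88 (1996), pp. 177–196.

[10] M. Mendel and A. Naor. "Ramsey partitions and proximity data structures." In: *Journal of the European Mathematical Society* 9 (2007), pp. 253–275.

[11] L. Mirsky. "A dual of Dilworth's decomposition theorem." In: *American Mathematical Monthly* 78 (1971), pp. 876–877.

[12] J.F. Nash. "The bargaining problem." In: *Econometrica* 18 (1950), pp. 155–162.

[13] F. Neussel and O. Stein. "On image space transformations in multiobjective optimization." Preprint, Optimization Online, version of November 25, 2025.

[14] F. Neussel and O. Stein. "Attainability of properly efficient points via weighted norm scalarization." Preprint, Optimization Online, August 2026.

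[15] P.K. Shukla, J. Dutta, K. Deb, and P. Kesarwani. "On a practical notion of Geoffrion proper optimality in multicriteria optimization." In: *Optimization* 69 (2020), pp. 1513–1539.

[16] M. Zamani and M. Soleimani-damaneh. "Proper efficiency, scalarization and transformation in multi-objective optimization: unified approaches." In: *Optimization* 71 (2022), pp. 753–774.

[17] M. Zarepisheh and P.M. Pardalos. "An equivalent transformation of multi-objective optimization problems." In: *Annals of Operations Research* 249 (2017), pp. 5–15.
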